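# Beyond AdaFlow: Evaluation Limits of Exactly Trained Variance-Adaptive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaFlow generates the action of a deterministic expert with one network evaluation, and uses a predicted variance to decide when to spend more. We study how far this idea can be taken, assuming exact network outputs and free computation between evaluations. Let the expert have variance at most $S^2$, let $\varepsilon$ be the accuracy, and put $\ell=\log(S/\varepsilon)\ge1$.

If the expert leaves its usual action with probability at most $p\in(0,1/4]$, then locating that action from the flow's velocity and variance takes $\Theta(1+\ell/\log(\ell/p))$ evaluations in the worst case, in every dimension. The lower bound covers all randomized adaptive solvers and also applies to sampling in Wasserstein distance.

We then replace the flow by any least-squares regression with the same $d+1$ outputs, where $d$ is the action dimension. The optimal worst-case expected cost of sampling drops to $(1+o(1))\log\ell/\log(d+2)+O(1)$, with matching leading constants in the upper and lower bounds. Changing the regression target can thus give an exponential saving that no change of solver can.

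## 1 Introduction

A generative policy samples a new action many times per episode, so its number of function evaluations (NFE) matters. Distillation and reflow reduce this number at the price of further training on generated data. Hu et al. [1] proposed AdaFlow to avoid that price. They train a rectified flow [2] together with its conditional variance, and take long Euler steps where the variance is small. They prove that one step is exact for a deterministic expert, and report average NFEs between 1.17 and 1.56 on their main benchmarks.

This raises two questions. Suppose the expert takes the same action 99% of the time. Could a better solver find that action in a bounded number of evaluations, at any accuracy? If not, could a different regression problem of the same output size do so, still without distillation?

Both answers are negative, but the two limits are very different. We work in the idealized setting of the analysis in [1], where each network equals the minimizer of its population loss. Lower bounds are delicate there, because one exact real number can carry arbitrarily many bits. Our contributions are as follows.

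- **The limit for AdaFlow's networks.** For every fixed deviation probability $p\in(0,1/4]$, any solver needs $\Omega(\ell/\log\ell)$ expected evaluations on some nearly deterministic expert. This holds in dimension one, both for locating the dominant action and for sampling.
- **An optimal use of the variance.** A short solver, which sets the next noise level to the current posterior standard deviation, locates the dominant action at the optimal rate. The match is uniform in $p\le1/4$ and in the dimension.
- **The limit for all regression targets.** With $k\ge d+1$ outputs, the optimal worst-case expected cost of sampling is $(1+o(1))\log\ell/\log(k+1)+O(1)$. The upper bound is information-theoretic and uses highly irregular targets.

## 2 Related Work

**Query Complexity of Diffusion and Flow Sampling.** Xun and Price [3] prove that $\widetilde\Omega(\sqrt d)$ evaluations of an approximate score are necessary. Wang and Zhang [4] and Chen et al. [5] obtain matching samplers and trade-offs with score error. For smoothed targets, the cost in [5] is polylogarithmic in the inverse smoothing scale. These lower bounds concern dimension and rely on the permitted score error. Versions with scores known to be exact are raised as open questions in [4, 6]. Our bound concerns resolution, and holds when both velocity and variance are known to be exact. The one-dimensional lower bound of Chewi et al. [7] uses a different oracle, which evaluates a log-concave density locally.

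**Adaptive Linear Measurements.** Indyk, Price and Woodruff [8] locate a dominant coordinate among $n$ with $O(\log\log n)$ adaptive measurements, by repeatedly increasing the signal-to-noise ratio. Our regression sampler builds on their idea, on precision sampling [9, 10], and on a Bernoulli factory [11].

Price and Woodruff [12] prove an $\Omega(\log\log n)$ bound for a spike in dense Gaussian noise. That noise is signed and has large $\ell_1$ norm, so it does not describe a nearly deterministic distribution. Kunsch, Novak and Wnuk [13] treat $\ell_1$ noise for non-adaptive measurements. We keep the spike-plus-noise plan of these papers but use positive stable noise; stable laws are a standard tool in sketching [14]. Compared with these works, we sample exactly from arbitrary distributions and determine the leading constant for every output width.

## 3 Limits of Variance-Adaptive Policies

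### 3.1 Flow-Based Policies and Their Evaluations

Fix a state and let $\mu$ be the expert's action distribution on $\mathbb R^d$. Write $\operatorname{Var}(\mu)=\mathbb E|a-\mathbb Ea|^2$. For independent $a\sim\mu$ and $x_0\sim\mathcal N(0,I)$, put $x_t=ta+(1-t)x_0$. A *flow evaluation* at $(x,t)\in\mathbb R^d\times[0,1)$ returns
$$
v^*(x,t)=\mathbb E[a-x_0\mid x_t=x],\qquad \sigma^2(x,t)=\operatorname{Var}(a-x_0\mid x_t=x).
$$
Equivalently, it returns the mean $x+(1-t)v^*$ and the variance $(1-t)^2\sigma^2$ of the posterior
$$
\mu_{x,t}(da)\propto\exp\Big(-\frac{|x-ta|^2}{2(1-t)^2}\Big)\mu(da).\tag{1}
$$

A *solver* is any measurable randomized procedure that chooses evaluations adaptively and then outputs a point. It need not follow an ODE. Its *cost* on a class of experts is the supremum of its expected NFE over that class. Logarithms are natural, and $\ell=\log(S/\varepsilon)\ge1$ throughout.

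### 3.2 The Cost of a Nearly Deterministic State

For $0<p\le1/4$, let $\mathcal P(S,p)$ be the class of experts with $\operatorname{Var}(\mu)\le S^2$ that give mass at least $1-p$ to a single action $a^*$. Define
$$
\Phi(\ell,p)=1+\frac{\ell}{\log(\ell/p)}.
$$

**Proposition 1.** *Suppose a solver uses flow evaluations and, for every $\mu\in\mathcal P(S,p)$, outputs a point within $\varepsilon$ of $a^*$ with probability at least $1/2$. Then its cost is at least $c\,\Phi(\ell,p)$, where $c>0$ is universal. The same holds if its output law is within $\varepsilon/2$ of $\mu$ in $W_2$ for every $\mu\in\mathcal P(S,p)$.*

The proof is in Appendix A.1. The hard expert surrounds $a^*$ with rare actions at many scales. A combination of few Gaussians has few peaks, so the solver cannot isolate $a^*$ without passing through these scales. The expert is supported on a line, so returning the full posterior covariance would not help.

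**A Matching Solver.** Algorithm 1 uses the variance to choose the next noise level directly. It is a Gaussian mean-shift iteration [15] whose bandwidth is the last posterior standard deviation. It needs neither $p$ nor $S$.

> **Algorithm 1: Locating the dominant action**
>
> 1. Evaluate at $t=0$ to obtain the mean $c$ and variance $V$ of $\mu$.
> 2. While $V>\varepsilon^2$: set $t=1/(1+\sqrt V)$ and $x=tc$, then update
> $$c\leftarrow x+(1-t)v^*(x,t),\qquad V\leftarrow(1-t)^2\sigma^2(x,t).$$
> 3. Output $c$.

**Proposition 2.** *Let $\mu\in\mathcal P(S,p)$, and let $(c_j,V_j)$ be the values after $j$ evaluations. For a universal constant $C$,*
$$
|c_j-a^*|^2\le2pV_j,\qquad V_{j+1}\le S^2\,(Cp/j)^j .
$$
*Hence Algorithm 1 stops after $O(\Phi(\ell,p))$ evaluations at a point within $\varepsilon$ of $a^*$.*

The proof is in Appendix A.2. Together, the two propositions give the sharp robust form of the one-step result of [1]. As $p\to0$ at fixed accuracy, the cost becomes constant. For each fixed $p>0$, it grows like $\ell/\log\ell$.

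### 3.3 Policies Trained by Arbitrary Regression

We now allow the training problem to change. Suppose the network input specifies a weight $w:\mathbb R^d\to[0,\infty)$ and a target $f:\mathbb R^d\to\mathbb R^k$. The output $u$ minimizing $\mathbb E[w(a)|f(a)-u|^2]$ is
$$
\frac{\int wf\,d\mu}{\int w\,d\mu}.\tag{2}
$$
We call (2) a *regression evaluation of width $k$*, with value $0$ when the denominator vanishes. The solver may choose any measurable pair $(w,f)$ for which the integrals exist.

This covers conditional expectations under any corruption process that has a likelihood $w$ not depending on $\mu$. In particular, a flow evaluation has width $d+1$: take the weight in (1) and $f(a)=(a,|a|^2)$.

We first consider $n\ge3$ known actions, and put
$$
L=L(n,k)=\frac{\log\log n}{\log(k+1)}.
$$
Below, $C_\delta$ depends only on $\delta\in(0,1/2]$.

**Proposition 3.** *For all $n\ge3$ and $k\ge1$, there are a random index $I\in[n]$ and a random distribution $\mu$ on $[n]$ with $\mathbb E\mu_I\ge1-2\delta$ and the following property. Any solver making at most $(1-\delta)L-C_\delta$ regression evaluations of width $k$ outputs $I$ with probability at most $2\delta$.*

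**Proposition 4.** *For all $n\ge3$ and $k\ge1$, there is a solver that samples exactly from every distribution on $[n]$, using at most $(1+\delta)L+C_\delta$ regression evaluations of width $k$ in expectation.*

The proofs are in Appendices A.3 and A.4. Quantizing the action space gives the optimal relation between variance and NFE.

**Proposition 5.** *Let $k\ge d+1$. Let $N^*$ be the optimal cost, in regression evaluations of width $k$, of sampling every expert with $\operatorname{Var}(\mu)\le S^2$ to $W_2$ error at most $\varepsilon$. Then*
$$
(1-\delta)\frac{\log\ell}{\log(k+1)}-C_\delta\ \le\ N^*\ \le\ (1+\delta)\frac{\log\ell}{\log(k+1)}+C_\delta .
$$
*The solver attaining the upper bound does not need $S$, and stops after one evaluation if $\operatorname{Var}(\mu)\le\varepsilon^2$.*

The proof is in Appendix A.5. Asymptotically, an evaluation of AdaFlow's width can multiply the number of correct digits by $d+2$, and by no more. When $\ell$ is bounded by a fixed polynomial in $d$, a constant expected number of evaluations suffices.

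**Discussion of Solvers and Regression Targets.** The table lists the costs as $\ell\to\infty$ with $d$ and $p$ fixed. All rows use $d+1$ outputs.

| Network | Task | Cost |
|---|---|---|
| Flow | Sample a deterministic expert [1] | $1$ |
| Flow | Locate the dominant action | $\Theta(\ell/\log\ell)$ |
| Flow | Sample any expert with variance at most $S^2$ | $\Omega(\ell/\log\ell)$ |
| Best regression | Sample any expert with variance at most $S^2$ | $(1+o(1))\log\ell/\log(d+2)$ |

We do not prove a matching upper bound in the third row, since Algorithm 1 ignores the rare actions. Our hard experts are discrete, so, like deterministic experts, they fall outside the Lipschitz assumption used for the global error bound in [1]. The targets in Proposition 4 are random hash functions, and we do not claim that a practical network can learn them. Finally, (2) excludes targets computed from a trained generator, minibatch couplings, and losses such as the quantile loss.

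## 4 Conclusion

The one-step property of deterministic experts does not extend, uniformly in accuracy, to nearly deterministic ones. With exact flow networks, the dominant action costs order $\ell/\log\ell$ evaluations in the worst case, and the predicted variance is enough to attain this rate. Other least-squares targets reduce the cost of sampling to order $\log\ell$, but no further. It remains open whether smooth, learnable targets can realize part of this gain.

## A Appendix

In the lower bounds, minimizers and bases are selected measurably. Solvers are extended arbitrarily to answers that no expert could produce.

### A.1 Proof of Proposition 1

If the $W_2$ error is at most $\varepsilon/2$, Markov's inequality puts the output within $\varepsilon$ of $a^*$ with probability at least $1-p-1/4\ge1/2$. So it suffices to prove the first claim.

Consider four deterministic experts that are far apart. For one of them, the solver succeeds without any evaluation with probability at most $1/4$. The cost is therefore at least $1/4$, and we may assume that $Q=\ell/\log(\ell/p)$ exceeds a large constant. Note that $Q\le\ell$.

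Scale so that $S=1$, and use experts supported on the segment $[0,1]$ of the first axis. Let
$$
\mathcal F=\{a\mapsto a^qe^{ba-ca^2}:\ q\in\{0,1,2\},\ b\in\mathbb R,\ c\ge0\}.
$$
By (1), a flow evaluation is determined by the integrals of three members of $\mathcal F$ against any positive multiple of $\mu$.

**Lemma 1.** *Let $g$ be a linear combination of $K$ members of $\mathcal F$. If $|g|\le\lambda$ at points $z_0<\dots<z_m$, then at most $6K$ of the intervals $[z_{i-1},z_i]$ contain a point where $|g|>\lambda$.*

*Proof.* A nontrivial linear combination of $M$ univariate Gaussian densities with distinct variances has at most $2(M-1)$ zeros [16]. Take finite differences in $b$ and perturb the values of $c$. This shows that, for any constant $\lambda'$, the function $g-\lambda'$ is a pointwise limit of such combinations with $M=3K+1$. Hence it has at most $6K$ sign changes.

If $Z$ of the intervals contain a point where $g>\lambda$, then $g-\lambda'$ has at least $2Z$ sign changes for $\lambda'$ slightly above $\lambda$. Thus $Z\le3K$. The same argument applies to $-g$. ∎

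**The hard expert.** For a small constant $c_0\le1/3$, put
$$
r=\lfloor c_0Q\rfloor\ge1,\qquad K=3r,\qquad m=(12K)^2 .
$$
Divide $[0,1]$ recursively into $m$ equal children, to the largest depth $D$ for which $n=m^D<e^\ell/2$. Since $\ell$ is large, $1\le D\le\ell$ and $n\ge e^{\ell/2}$.

For an interval $J$ of this tree, let $G(J)$ consist of the endpoints of all children of $J$ and of all children of its ancestors. Then $|G(J)|\le B:=2mD$.

Draw a uniform leaf $I$, with midpoint $a^*$, and independent standard Gaussians $\gamma_z$. Set
$$
X=\frac{2B^2}{p}\,\delta_{a^*}+\sum_{z\in G(I)}(B+\gamma_z)\,\delta_z .
$$
The event $\mathcal E=\{\max_z|\gamma_z|\le B\}$ has probability at least $1-1/B\ge0.9$. On $\mathcal E$, the measure $X$ is nonnegative, has mass at most $R=3B^2/p$, and normalizes to an expert in $\mathcal P(1,p)$.

**Recording a run.** Fix the solver's randomness and stop it after $r$ evaluations. It is then simulated by $K$ adaptively chosen integrals $\int f_j\,dX$ with $f_j\in\mathcal F$. We may take the $f_j$ linearly independent, by replacing any redundant or unused function with a new one.

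Maintain a tree interval $J\supseteq I$, initially $[0,1]$, and process $f_j$ as follows.

1. Subtract from $f_j$ its best uniform approximation on $G(J)$ from $\operatorname{span}(f_1,\dots,f_{j-1})$. Scale the residual $g$ so that $\max_{G(J)}|g|=1$.
2. Call a child of $J$ *exposed* if it contains a point where $|g|>1$. By Lemma 1 there are at most $6K$ exposed children.
3. If the child containing $I$ is exposed, record its rank among the exposed children and replace $J$ by it. End the run if $J$ is now a leaf, and otherwise return to step 1.
4. If that child is not exposed, record the symbol $0$ and the number $y_j=\int g\,dX$. Proceed to $f_{j+1}$.

The scaling in step 1 is possible. The residual is analytic and nonzero, so if it vanished on $G(J)$, Lemma 1 with $\lambda=0$ would give $m\le6K$.

The record consists of a word $\omega$ and a vector $y$. It determines every $J$ and $g$, and hence every integral processed. It *names* at most one leaf: the leaf reached in step 3, or else the leaf whose midpoint is within $\varepsilon$ of the output. If the solver succeeds within $r$ evaluations, the record names $I$.

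**Counting records.** We use three facts.

- A word has at most $K$ zeros and at most $D$ ranks. Padding with zeros to length $K+D$ shows that there are at most $2^{K+D}(6K)^D$ words.
- In step 4, $|g|\le1$ on $G(J)$ and on the child containing $I$. These sets cover the support of $X$, so $|y_j|\le R$ on $\mathcal E$.
- Given $I$ and $y_1,\dots,y_{j-1}$, the function $g$ in step 4 is determined, and $\gamma$ is a standard Gaussian conditioned on the earlier linear equations. So $y_j$ is Gaussian. Its standard deviation is the Euclidean distance in $\mathbb R^{G(I)}$ from $g$ to $\operatorname{span}(f_1,\dots,f_{j-1})$. This is at least the uniform distance on $G(J)\subseteq G(I)$, which equals $1$.

By the third fact, given $I$, the law of $y$ restricted to any one word has density at most $1$. Since each record names at most one leaf,
$$
\mathbb P(\mathcal E,\ \text{success within }r\text{ evaluations})\le\frac{2^{K+D}(6K)^D(2R)^K}{n}=\frac{(4R)^K}{\sqrt n}.
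$$
We have $B\le288\ell^3$, so $\log(4R)\le C\log(\ell/p)$. For small $c_0$, the bound is at most $\exp(3c_0C\ell-\ell/4)\le e^{-\ell/8}$.

Average over the solver's randomness. Given $\mathcal E$, the solver succeeds with probability at least $1/2$, so it uses more than $r$ evaluations with probability at least $1/4$. Its cost is at least $(r+1)/4\ge c_0Q/4$. ∎

### A.2 Proof of Proposition 2

Suppose a distribution has mean $c$, variance $V$ and mass $q$ outside $a^*$. Cauchy–Schwarz gives $|c-a^*|^2\le q(V+|c-a^*|^2)$, that is,
$$
|c-a^*|^2\le\frac q{1-q}V .
$$
We show by induction that the odds $q/(1-q)$ are at most $2p$ for every posterior visited. This holds for $\mu$.

The next posterior uses the weight $w_j(a)=\exp(-|a-c_j|^2/(2V_j))\le1$. By the induction hypothesis, $w_j(a^*)\ge e^{-p}\ge e^{-1/4}$. The next odds are therefore at most $\frac43e^{1/4}p\le2p$. This proves the first inequality.

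Let $\nu$ be the restriction of $\mu$ to the complement of $a^*$. Put $z_j(a)=|a-a^*|^2/V_j$ and $\psi(z)=ze^{-z/4}$. From $|a-c_j|^2\ge\frac12|a-a^*|^2-|c_j-a^*|^2$ we get $w_j\le e^{1/4}e^{-z_j/4}$. Also $\int w_j\,d\mu\ge\frac34e^{-1/4}$. Bounding the variance by the second moment about $a^*$ gives
$$
\frac{V_{j+1}}{V_j}\le\frac43e^{1/2}\int\psi(z_j(a))\,\nu(da).\tag{3}
$$

Since $\psi\le4/e$ and $\nu$ has mass at most $1/4$, this ratio is at most $0.81$. So $z_j(a)$ grows at least geometrically in $j$. As $\psi(z)\le\min(z,32/z)$, the sum $\sum_j\psi(z_j(a))$ is bounded by a universal constant. Summing (3) gives
$$
\sum_{j\le N}\frac{V_{j+1}}{V_j}\le Cp .
$$
The arithmetic–geometric mean inequality now yields $V_{N+1}\le V_1(Cp/N)^N$.

Finally, take $N\ge\max(C,4)\,\ell/\log(\ell/p)$. Since $\log z\le\sqrt z$, we have $N/(Cp)\ge\sqrt{\ell/p}$. Hence $V_{N+1}\le S^2e^{-2\ell}=\varepsilon^2$, unless the algorithm has already stopped. ∎

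### A.3 Proof of Proposition 3

**The hard expert.** Put $\alpha=1-\delta$ and $\rho(g)=\frac1n\sum_i|g_i|^\alpha$ for $g\in\mathbb R^n$. The function $\rho$ is subadditive and $\alpha$-homogeneous.

Let $Z>0$ be the stable variable with $\mathbb Ee^{-sZ}=e^{-s^\alpha}$. It has a continuous density on $\mathbb R$, and $|\mathbb Ee^{i\theta Z}|=e^{-c|\theta|^\alpha}$ with $c=\cos(\pi\alpha/2)$. Markov's inequality applied to $1-e^{-Z/R}$ gives $\mathbb P(Z>R)\le2R^{-\alpha}$.

Let $\xi,\xi'\in\mathbb R^n$ have independent coordinates distributed as $n^{-1/\alpha}Z$. Then $\langle|g|,\xi\rangle$ has the law of $\rho(g)^{1/\alpha}Z$, and
$$
|\mathbb Ee^{i\langle g,\xi\rangle}|=e^{-c\rho(g)},\qquad\mathbb P(\langle|g|,\xi\rangle>R)\le2\rho(g)R^{-\alpha}.\tag{4}
$$
For an independent uniform index $I$, set
$$
X=He_I+\xi+\xi',\qquad\mu=X/\|X\|_1 .
$$
By (4), we can choose $H=H(\delta)\ge1$ with $\mathbb P(\|\xi+\xi'\|_1>\delta H)\le\delta$. Then $\mathbb E\mu_I\ge1-2\delta$.

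**Recording a run.** Fix the solver's randomness and let it make exactly $r\le(1-\delta)L-C_\delta$ evaluations. Note that $rk+1\le(k+1)^r\le\log n\le n$.

Before round $j$ we have a matrix $A_{j-1}$ with $(j-1)k$ independent rows, such that $A_{j-1}X=0$. Let $U$ be its row space. Choose a subspace $W\supset U$ with $\dim(W/U)=k+1$ that contains the vectors $w,wf^1,\dots,wf^k$ of the next evaluation.

As in Auerbach's lemma, choose $g_0,\dots,g_k\in W$ with $\rho(g_m)\le1$ whose determinant in $W/U$ has maximal absolute value. Then
$$
\rho\Big(\sum_m\theta_mg_m+u\Big)\ge\max_m|\theta_m|^\alpha\qquad(u\in U).\tag{5}
$$
Indeed, if this failed at an index $m$, replacing $g_m$ by the normalized vector on the left would increase the determinant.

Let $l$ maximize $|\langle g_l,X\rangle|$, and call $g_j^*=g_l$ the *pivot* of round $j$. Record $l$ and the ratios $y^m=\langle g_m,X\rangle/\langle g_l,X\rangle$ for $m\ne l$. They determine the answer (2). Form $A_j$ by appending the rows $g_m-y^mg_l$.

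Each round's record lies in $\mathcal Y=\{0,\dots,k\}\times[-1,1]^k$, which has measure $(k+1)2^k$. Write $Y_j(X)\in\mathcal Y^j$ for the first $j$ records.

**A change of variables.** Let $\lambda_A$ be Lebesgue measure on $\ker A$ divided by $\sqrt{\det AA^\top}$. For measurable $F\ge0$,
$$
\int_{\mathbb R^n}F(Y_j(x),x)\,dx=\int_{\mathcal Y^j}\int F(y,x)\prod_{i\le j}|\langle g_i^*,x\rangle|^k\,\lambda_{A_j(y)}(dx)\,dy.\tag{6}
$$
This follows by induction on $j$. On $\ker A_{j-1}$, complete $u_m=\langle g_m,x\rangle$, $0\le m\le k$, to a linear coordinate system. Ties and zero pivots form a null set. Where the pivot index is $l$, substitute $u_m=y^mu_l$ for $m\ne l$, with Jacobian $|u_l|^k$. The remaining measure is $\lambda_{A_j}$, because replacing the rows $g_m$ by $g_m-y^mg_l$ preserves determinants.

For thresholds $R_i$ chosen below, let $\mathcal G_j$ be the event that $|\langle g_i^*,X\rangle|\le R_i$ for all $i\le j$. Put $\Lambda_0=1$ and
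$$
\Lambda_j=\big((k+1)2^k\big)^j\,(4jk/c)^{2jk}\prod_{i\le j}R_i^k .
$$

**Lemma 2.** *Let $(E_y)_{y\in\mathcal Y^j}$ be a jointly measurable family of events determined by $(I,\xi')$. Then*
$$
\mathbb P(\mathcal G_j\cap E_{Y_j(X)})\le\Lambda_j\sup_y\mathbb P(E_y).
$$
*The same holds with $\xi$ in place of $\xi'$.*

*Proof.* The case $j=0$ is trivial. Fix $y$, and write $A=A_j(y)$ and $K=jk$. Split $\theta\in\mathbb R^K$ into $j$ blocks, one per round.

Suppose two points of $\{\theta:\rho(A^\top\theta)\le s\}$ agree in all blocks after the $i$-th. By subadditivity and (5), their $i$-th blocks differ by at most $(2s)^{1/\alpha}$ in each coordinate. By Fubini's theorem, this set has volume at most $(2s)^{K/\alpha}$. Fourier inversion and (4) then bound the density of $A\xi$ by
$$
\int e^{-c\rho(A^\top\theta)}\,d\theta\le(2/c)^{K/\alpha}\,\Gamma(1+K/\alpha)\le(4K/c)^{2K}.
$$

Let $\varphi$ be the density of $\xi$. We have shown that $\int\varphi(x-b)\,\lambda_A(dx)\le(4K/c)^{2K}$ for almost every $b$. Continuity of $\varphi$ and Fatou's lemma extend this to every $b$.

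Now condition on $(I,\xi')$ and put $b=He_I+\xi'$. Apply (6) to $F(y,x)=\mathbf 1_{E_y}\mathbf 1_{\mathcal G_j}\varphi(x-b)$. On $\mathcal G_j$ the Jacobian is at most $\prod_iR_i^k$. Integrating over $y$ and averaging over $(I,\xi')$ proves the claim. The other case is symmetric. ∎

**Choosing the thresholds.** On $\mathcal G_{j-1}\setminus\mathcal G_j$, some basis vector $g_m$ of round $j$ makes one of
$$
H|g_m(I)|,\qquad\langle|g_m|,\xi\rangle,\qquad\langle|g_m|,\xi'\rangle
$$
exceed $R_j/3$. For a fixed earlier record, Markov's inequality and (4) bound the sum of these three probabilities by $(H^\alpha+4)(3/R_j)^\alpha\le15HR_j^{-\alpha}$.

Each of the three events omits one copy of the noise, so Lemma 2 applies to it. With
$$
R_j^\alpha=15(k+1)H\,2^j\Lambda_{j-1}/\delta
$$
we get $\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le\delta2^{-j}$. Apply Lemma 2 once more, to the event that $I$ equals the output for record $y$. This gives
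$$
\mathbb P(\text{output}=I)\le\delta+\Lambda_r/n .
$$

Put $\beta=1+k/\alpha$, so that $2\le\beta\le(k+1)^{1/\alpha}$. The definitions give $\log\Lambda_j\le\beta\log\Lambda_{j-1}+Cj^2k^2$, where $C$ depends only on $\delta$. Since $\sum_jj^22^{-j}=6$,
$$
\log\Lambda_r\le6C(k+1)^{2+r/\alpha}\le6C(k+1)^{2-C_\delta}\log n .
$$
For large $C_\delta$ this is at most $\frac12\log n$. Moreover, $r\ge0$ forces $L\ge C_\delta$, and hence $n\ge\delta^{-2}$. Thus $\Lambda_r/n\le\delta$. ∎

### A.4 Proof of Proposition 4

**Parameters.** Fix $\alpha\in[1/2,1)$, $\gamma\in(0,1/4]$ and a large $T\ge3$. They will depend only on $\delta$. Let $Q(M)=\{z\in\mathbb Z^k:|z|\le M\}$, and define
$$
P_0=1,\qquad M_j=P_{j-1}^\alpha,\qquad P_j=P_{j-1}|Q(M_j)|,\qquad\lambda=1+\log(nT).
$$
Let $j_0$ be the least index with $P_{j_0}^{1-\alpha}\ge\lambda T$. Let $r\ge j_0$ be the least index with $P_r\ge nT$.

For $M\ge1$ we have $|Q(M)|\ge\max\{2k+1,(M/\sqrt k)^k\}$. Hence $P_j\ge3P_{j-1}$ and $\log(P_1/k)\ge\log2$. Because $\alpha\ge1/2$, also
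$$
\log(P_j/k)\ge(1+\alpha k)\log(P_{j-1}/k).
$$
It follows that $\log P_j\ge(k+1)^{\alpha(j-1)}\log2$. Therefore, with $C=C(\alpha,T)$,
$$
r\le\frac L\alpha+j_0+C,\qquad j_0\le\frac{2\log\log(\lambda T)}{\log(k+1)}+C.\tag{7}
$$

**One trial.** Draw the following independently for each $i\in[n]$:

- an integer $W_i$ with $\mathbb P(W_i\ge m)=1/m$ for all integers $m\ge1$;
- uniform labels $h_j(i)\in Q(M_j)$ for $j\le r$;
- uniform signs $s_{ji}$ for $j\le j_0$.

Set $s_{ji}=1$ for $j>j_0$, and write $x_i=\mu_iW_i$. Starting from $B_0=[n]$, compute
$$
c_j=\frac{\sum_{i\in B_{j-1}}s_{ji}x_ih_j(i)}{\sum_{i\in B_{j-1}}s_{ji}x_i},\qquad B_j=\{i\in B_{j-1}:|h_j(i)-c_j|<1/2\},
$$
with $c_j=0$ if the denominator vanishes. For $j\le j_0$ this takes two evaluations with $w=1$. For $j>j_0$ it takes one, with $w(i)=W_i\mathbf 1\{i\in B_{j-1}\}$.

After round $j_0$, use one evaluation to measure $\sum_{i\in B_{j_0}}x_i$, and abort if it is below $T$. After round $r$, abort unless $B_r$ is a singleton $\{i\}$. Then measure $\mu_i$, and *propose* $i$ if $x_i\ge T$ and the following certificate holds.

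Put $u_j=T/(8M_j)$ and $B_j^i=\{i'\ne i:h_l(i')=h_l(i)\text{ for all }l\le j\}$. The certificate $\mathcal C_i$ consists of three conditions:

- (a) $\big|\sum_{i'\in B_{j-1}^i}s_{ji'}x_{i'}\,(1,h_j(i')/M_j)\big|<u_j$ for each $j\le j_0$;
- (b) $\sum_{j_0<j\le r}u_j^{-1}\sum_{i'\in B_{j-1}^i}x_{i'}<1$;
- (c) $B_r^i=\emptyset$.

Given $i$, it can be tested with $2j_0+1$ evaluations. It does not involve $W_i$. Write $q_i=\mathbb P(\mathcal C_i)$.

**The proposal law.** Suppose that $x_i\ge T$ and $\mathcal C_i$ holds. If $B_{j-1}=B_{j-1}^i\cup\{i\}$, the other indices contribute at most $u_j$ in absolute value to the denominator of $c_j$. They contribute at most $M_ju_j$ in norm to its numerator. Hence
$$
|c_j-h_j(i)|\le\frac{2M_ju_j}{T-u_j}\le\frac27,
$$
and $B_j=B_j^i\cup\{i\}$. By induction, the trial proposes $i$. Both conditions are also necessary. So for $\mu_i>0$,
$$
\mathbb P(i\text{ is proposed})=q_i/\lceil T/\mu_i\rceil.\tag{8}
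$$

**The certificate usually holds.** Fix $j$, and write $P=P_{j-1}$, $u=u_j$ and $z_{i'}=x_{i'}\mathbf 1\{i'\in B_{j-1}^i\}$. For $t>0$ we have $\mathbb P(z_{i'}\ge t)\le P^{-1}\min(1,\mu_{i'}/t)$. Integrate this bound, using $u\le T$ and the fact that $\mu$ has entropy at most $\log n$:
$$
\sum_{i'}\mathbb E[z_{i'}^2;\,z_{i'}<u]\le\frac{2u}P,\qquad\sum_{i'}\mathbb E\min(z_{i'},u)\le\frac\lambda P.\tag{9}
$$
For (a), some $z_{i'}$ reaches $u$ with probability at most $1/(uP)$. Chebyshev's inequality for the truncated signed sum adds at most $4/(uP)$. So (a) fails in round $j$ with probability at most $40P_{j-1}^{\alpha-1}/T$.

By subadditivity of $\min(\cdot,1)$ and (9), condition (b) fails with probability at most $\sum_{j>j_0}8\lambda P_{j-1}^{\alpha-1}/T$. Condition (c) fails with probability at most $n/P_r\le1/T$.

Both sums over $j$ decay geometrically, and $\lambda P_{j_0}^{\alpha-1}\le1$. Hence $1-q_i\le C(\alpha)/T$. We take $T$ large enough that this is at most $\gamma$.

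**Few trials pass round $j_0$.** The labels $(h_1,\dots,h_{j_0})$ divide $[n]$ into $P=P_{j_0}\ge(\lambda T)^2$ cells, and $B_{j_0}$ is empty or is one of them. Some $x_i$ reaches $T-1$ with probability at most $1/(T-1)$.

Otherwise, a cell with total $x$-mass at least $T$ splits into two groups of mass at least $1$ each. To see this, separate one item of mass at least $1$ if there is one, and otherwise fill a group greedily.

For a fixed cell, the variables $\zeta_i=\min(x_i,1)\mathbf 1\{i\in\text{cell}\}$ are independent, and such a split forces $\sum_{i\ne i'}\zeta_i\zeta_{i'}\ge1$. As in (9), this sum has expectation at most $(\lambda/P)^2$. A union bound over the cells shows that a trial passes with probability at most
$$
\pi_0=\frac1{T-1}+\frac1{T^2}.
$$

**Exact correction.** Accept a proposed $i$ with probability
$$
\frac{\mu_i\lceil T/\mu_i\rceil}{T+1}\cdot\frac{1-2\gamma}{q_i}.
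$$
The first factor is known and at most $1$. For the second, testing $\mathcal C_i$ with fresh randomness gives a coin of bias $1-q_i$.

We use the following theorem of Huber [11]. If $A>1$ is known and $Ab\le1/2$, then a coin of bias $Ab$ can be simulated exactly with at most $19A$ expected flips of a coin of unknown bias $b$.

Draw $m\ge0$ with probability $(1-2\gamma)(2\gamma)^m$, and simulate $m$ coins of bias $(1-q_i)/(2\gamma)$. All of them show heads with probability
$$
\sum_{m\ge0}(1-2\gamma)(1-q_i)^m=\frac{1-2\gamma}{q_i}.
$$
This uses at most $19/(1-2\gamma)\le38$ tests in expectation.

By (8), a trial outputs $i$ with probability exactly $\mu_i(1-2\gamma)/(T+1)$. Repeating independent trials until one succeeds therefore samples $\mu$ exactly. By Wald's identity, the expected NFE is at most
$$
\frac{T+1}{1-2\gamma}\Big[2j_0+1+\pi_0\big(r+1+39(2j_0+1)\big)\Big].
$$
Choose $\alpha$ near $1$, then $\gamma$ small, then $T$ large. By (7), the bound is at most $(1+\delta/2)L+C(j_0+1)$, with $C$ depending only on $\delta$. Since $\log\log(\lambda T)=o(\log\log n)$, the second term is at most $\delta L/2+C_\delta$, uniformly in $k$. ∎

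### A.5 Proof of Proposition 5

**Lower bound.** We may assume that $\delta<1/5$ and that $\ell$ is large in terms of $\delta$. Place $n=\lfloor e^{\ell/2}\rfloor$ actions on a line at spacing $S/n$. Give them the random weights of Proposition 3. The variance is at most $S^2$.

If the $W_2$ error is at most $\varepsilon$, the action nearest to the output is $I$ with probability at least $\mathbb E\mu_I-4e^{-\ell}\ge1-3\delta$. By Proposition 3, the solver then makes more than $(1-\delta)L-C_\delta$ evaluations with probability at least $1-5\delta$. Since $\log\log n\ge\log\ell-O(1)$, rescaling $\delta$ gives the claim.

**Upper bound.** One evaluation with $w=1$ and $f(a)=(a,|a|^2)$ gives the mean $c$ and the variance $V$. If $V\le\varepsilon^2$, output $c$.

Otherwise, let $J(a)$ be the least $j\ge1$ with $|a-c|<2^j\sqrt V$. Sample $J$ from its law under $\mu$ by evaluating the masses of the shells $\{J(a)=j\}$ in order. This takes $J$ evaluations, and Chebyshev's inequality gives $\mathbb EJ\le4/3$.

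Partition the selected shell into $n_J\le(3\cdot2^Je^\ell)^d$ cells, each within $\varepsilon$ of a representative point. Allow empty cells so that $n_J\ge3$. Multiplying each weight by the indicator of the shell gives regression evaluations of the conditional law. Use Proposition 4 to sample a cell exactly, and output its representative. The $W_2$ error is at most $\varepsilon$.

Finally, $\log n_J\le3dJ\ell$ and $d\le k$. Hence
$$
\mathbb E\,L(n_J,k)\le\frac{\log\ell}{\log(k+1)}+O(1),
$$
which gives the stated cost. ∎
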